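# The Capacity of the Degraded Multicast Cognitive Interference Channel Is Uncomputable with Three Primary and Two Secondary Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete memoryless *Multicast Cognitive Interference Channel* (CIFC) delivers one message to $N$ primary receivers and another to $M$ secondary receivers. In *very weak interference*, Benammar, Piantanida and Shamai found its capacity region when $N=1$ or $M=1$, and proposed the general case for further study. We show that the general case has no computable answer. For $N=3$ and $M=2$, no algorithm approximates the capacity region to within any fixed number of bits, over all finite alphabets. This holds even if every primary output is a stochastically degraded version of every secondary output and the primary transmitter is silent, so it also applies to the pairwise degraded compound broadcast channel. Among pairwise degraded channels the numbers of receivers are best possible: the capacity region is computable if and only if $M=1$ or $N\le 2$. The proof constructs a channel whose near-optimal codes must contain approximate solutions of a prescribed system of matrix equations. It uses two cited results, the entropic form of Marton's conjecture and the undecidability of subgroup tests.

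## I. Introduction

The Cognitive Interference Channel, introduced by Devroye *et al.* [1], has a primary transmitter that knows one message and a cognitive transmitter that knows both. Its capacity region is known in several interference regimes. In *very weak interference*, the secondary receiver can decode whatever the primary receiver can, and superposition coding is optimal, as shown by Wu *et al.* [2].

Benammar *et al.* [3] replaced each receiver by a multicast group. Using a telescoping argument of the kind found by Nair and Wang [4], they proved that superposition coding remains optimal in very weak interference when one of the two groups has a single member [3, Theorems 3 and 7]. They intended these results as a baseline for arbitrary group sizes.

When the primary transmitter is silent, the model is a compound broadcast channel. Weingarten *et al.* [5] found its capacity region when a single fictitious receiver lies between the two groups in the degradation order. Chong and Liang [6] dispensed with the fictitious receiver when the weaker group has two members. Salman and Varanasi [7] gave further orderings under which superposition coding is optimal for nested multicast messages. Nair and Yazdanpanah [8] showed that it can fail when the receivers are not ordered.

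Undecidability has been established for other communication problems. Li [9] proved it for network coding. Two recent preprints prove the uncomputability of quantum capacity [10] and of Gaussian network capacity [11], the latter for networks with relays. The idea of starting a capacity reduction from the subgroup tests of Bowen *et al.* [12], [13] appears in [10]. To our knowledge, no earlier result of this kind covers a single-hop channel with degraded receivers.

In this paper, we determine how far the very weak interference results of [3] extend to larger groups of degraded receivers. The main difficulty is that every secondary receiver can simulate every primary receiver. Separate constraints therefore cannot simply be assigned to separate receivers.

### Contributions and outline

Section II defines the model. In Section III we consider pairwise degraded channels with arbitrary finite alphabets and obtain the following results:

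- For $N=3$ and $M=2$, approximating the capacity region to within any fixed number of bits is as hard as the halting problem.
- For the same class, no computable number of letters brings superposition coding, or the inner bound of [3, Theorem 1], within a constant gap of capacity.
- For fixed $(N,M)$, the capacity region is computable exactly when $M=1$ or $N\le2$. The computable cases are essentially known, and the contribution is that there are no others.

Section IV constructs the channel behind these results. Section V discusses their scope, including one case that we leave open: $N=2$ and $M\ge2$ in very weak interference *without* degradedness.

### Notations and conventions

We write $[1:n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_p$ for a prime field. Rates are in bits, except in Section IV and Appendices A–E, where logarithms have base $p$. For a set $J$ of coordinates, $\mathbb F^J$ is the subspace of vectors supported on $J$, and $Q_J$ is the restriction of a vector $Q$ to $J$. For a subspace $K$, the symbol $K\cdot Q$ denotes the list of inner products $(\kappa\cdot Q)_{\kappa\in K}$. A square matrix is *monomial* if each row and each column has exactly one nonzero entry.

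## II. Problem Definition and Inner Bound

A Multicast CIFC is a memoryless channel $P_{Y_1\cdots Y_NZ_1\cdots Z_M|X_1X_2}$ with finite alphabets. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The transmitters send $x_1^n(W_1)$ and $x_2^n(W_1,W_2)$. Every primary receiver $Y_j$ must decode $W_1$, and every secondary receiver $Z_k$ must decode $W_2$, with vanishing average error probability.

The capacity region $\mathcal C$ is closed and convex, and it is closed under decreasing either rate. It depends only on the marginal channels to the individual receivers.

**Assumption 1 (Very weak interference).** For all $j,k$ and all $P_{UX_1X_2}$,
$$I(U;Y_j|X_1)\le I(U;Z_k|X_1),\qquad I(UX_1;Y_j)\le I(UX_1;Z_k).$$

For $N=1$ or $M=1$ this is the regime of [3]. We work under a stronger condition.

**Assumption 2 (Pairwise degradedness).** For all $j,k$, the channel $P_{Y_j|X_1X_2}$ is the composition of $P_{Z_k|X_1X_2}$ with some channel from $Z_k$ to $Y_j$.

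Under either assumption, superposition coding with cloud centers $(U,X_1)$ achieves the convex region $\mathcal R$ of rate pairs satisfying
$$R_1\le\min_j I(UX_1;Y_j),\qquad R_2\le\min_k I(X_2;Z_k|UX_1) \tag{1}$$
for some $P_{UX_1X_2}$. Let $\mathcal R_n$ be $1/n$ times this region for the $n$-fold extension of the channel. Then $\mathcal R_n\subseteq\mathcal C$.

**Definition 1.** An algorithm *approximates $\mathcal C$ within $g$* on a class of channels if, given any member with rational transition probabilities, it outputs a finite set of rational points at Hausdorff distance at most $g$ from $\mathcal C$ in the maximum norm. The region is *computable* on the class if one algorithm does so for every rational $g>0$ supplied as input.

By the support lemma, $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+N+M$ suffices in (1). Hence $\mathcal R$ and each $\mathcal R_n$ can be computed to any accuracy by a grid search.

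## III. Capacity Results for the Degraded Multicast CIFC

### A. Three primary and two secondary receivers

**Theorem 1 (Uncomputability).** *There is an algorithm with the following property. Its input is a Turing machine and rationals $B>0$ and $0\le c<1$. Its output is a Multicast CIFC with $N=3$, $M=2$, $|\mathcal X_1|=1$ and rational transition probabilities that satisfies Assumption 2, together with integers $r_1,r_2>G$, where $G=B(\log_2|\mathcal X_2|)^c$, such that:*

1. *if the machine halts, then $(r_1,r_2)\in\mathcal C$;*
2. *if it does not halt, then $(r_1-G,r_2-G)\notin\mathcal C$.*

*Proof.* The proof is given in Section IV-D. ∎

**Corollary 1.** *Fix $g>0$, and consider the channels with $N=3$, $M=2$ and $|\mathcal X_1|=1$ that satisfy Assumption 2.*

1. *No algorithm approximates $\mathcal C$ within $g$ bits on this class.*
2. *Let $\ell$ be any computable positive integer function of the channel. For some channel in the class, $\mathcal C$ contains a point at distance more than $g$ from the convex hull of $\bigcup_{n\le\ell}\mathcal R_n$. The same holds for the $n$-letter extensions of the inner bound of [3, Theorem 1].*

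*Proof.* We may take $g$ rational. Apply Theorem 1 with $c=0$ and $B=2g$. The machine halts if and only if the approximating set contains a point that is coordinatewise at least $(r_1-g,r_2-g)$. This proves the first claim. The second follows for $\mathcal R_n$, since the convex hull in question is computable.

It remains to check that the inner bound of [3] lies in $\mathcal R$ on this class. In the notation of [3], put $U'=(Q_1,Q,U)$, $a=\min_jI(U';Y_j)$ and $b=\min_kI(X_2;Z_k|U')$. The first and seventh inequalities of that bound imply $R_1\le a$ and $R_1+R_2\le a+b$, because
$$I(V;Z_k|Q_1Q)-I(V;U|Q_1Q)\le I(V;Z_k|U')\le I(X_2;Z_k|U').$$
Degradedness gives $a+b\le\min_kI(X_2;Z_k)$. Thus $(a,b)$ and $(0,a+b)$ both lie in $\mathcal R$, and convexity finishes the proof. ∎

### B. Fewer receivers

The next result shows that no receiver can be removed from Theorem 1. The cases $M=1$ and $N=1$ are those of [3]. The case $N=2$ is the cognitive counterpart of the broadcast result in [6], and we include it only to complete the classification.

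**Theorem 2 (Computable cases).** *Under Assumption 2, $\mathcal C=\mathcal R$ if $M=1$ or $N\le2$.*

*Proof.* For $M=1$, see [3, Theorem 3]. The proof for $N\le2$ is in Appendix G. ∎

Duplicating a receiver does not change $\mathcal C$, so Theorems 1 and 2 cover all group sizes.

**Corollary 2 (Classification).** *For fixed $N$ and $M$, the capacity region is computable on the class of channels satisfying Assumption 2 if and only if $M=1$ or $N\le2$.*

## IV. A Degraded Multicast CIFC for Matrix Equations

Let $\mathcal F$ be a finite set of polynomials with integer coefficients in noncommuting variables $t_1,\dots,t_T$, of degree at most $D\ge1$. For a word $w=l_1\cdots l_q$ over $[1:T]$, put $t_w=t_{l_1}\cdots t_{l_q}$, and write $f=\sum_wf_wt_w$. The empty word is $\emptyset$. For matrices $\Pi=(\Pi_1,\dots,\Pi_T)$, define $\Pi_w$ and $f(\Pi)$ by substitution.

Set
$$r=2+\#\{w:|w|<D\},\qquad m=r+3,\qquad L=m(m+1),\qquad d=T(2m+1).$$
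Let $p>2TL$ be prime. Choose distinct elements $\theta_{l,x}\in\mathbb F\setminus\{0,1\}$, for $l\in[1:T]$ and $x\in\mathbb Z_L$.

### A. Rows, columns and flows

A *row* is a residue class modulo $m$ in $\mathbb Z_L$, and a *column* is a residue class modulo $m+1$. They have $m+1$ and $m$ elements respectively, and any row meets any column exactly once. The union of a row and a column is a *cross*. There are at most $L$ crosses, each with $2m$ elements.

For $l\in[1:T]$ and a triple $P=(P_1,P_2,P_3)$ of functions $\mathbb Z_L\to\mathbb F$, put
$$P_1'(x)=P_1(x),\qquad P_2'(x)=P_2(x+1),\qquad P_3'(x)=\theta_{l,x}P_3(x+2).$$
Let $\mathcal V_l$ be the vector space of *flows*, meaning the triples that satisfy
$$P_1+P_2+P_3=0,\qquad P_1'+P_2'+P_3'=0. \tag{2}$$

**Lemma 1 (Hidden symbols).** *One can compute $r$ linear functionals on $\mathcal V_l$, denoted $\varphi_l^A$, $\varphi_l^B$ and $\varphi_{l,w}$ for $|w|<D$, with the following property. For every cross $\Gamma$, these functionals together with the $4m$ functionals $P_1(x),P_2(x)$, $x\in\Gamma$, are linearly independent. The same holds with $P_1',P_2'$ in place of $P_1,P_2$.*

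*Proof.* See Appendix B. ∎

### B. The channel

The input $X_1$ is constant. An input letter $X_2$ consists of symbols $\xi_w\in\mathbb F$, for $|w|\le D$, and flows $A_l,B_l\in\mathcal V_l$, for $l\in[1:T]$, subject to
$$\sum_wf_w\xi_w=0\quad(f\in\mathcal F),\qquad \varphi_{l,w}(A_l)=\xi_{wl},\quad\varphi_{l,w}(B_l)=\xi_w\quad(|w|<D). \tag{3}$$
Thus $\mathcal X_2$ is a finite vector space. Define $2T+1$ *side symbols*
$$E=\bigl(\xi_\emptyset,\ (\varphi_l^A(A_l),\varphi_l^B(B_l))_{l\in[1:T]}\bigr).$$

At each use, the channel draws a uniform row and a uniform column for every $l$, all independently. This state is part of every output. In addition:

- $Y_j$, for $j=1,2,3$, contains $A_{l,j}$ on the $l$th row and $B_{l,j}$ on the $l$th column, for all $l$. These are $d$ field symbols.
- $Z_1$ contains the symbols of all three $Y_j$, and $E$.
- $Z_2$ is defined as $Z_1$, with $A'_{l,j},B'_{l,j}$ in place of $A_{l,j},B_{l,j}$.

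Each $Y_j$ is a function of $Z_1$. From $Z_2$ one recovers $A_{l,j}$ and $B_{l,j}$ on the row and column shifted by $j-1$. The shifted state is again uniform and independent of the input, so Assumption 2 holds.

### C. Optimal codes and monomial matrices

**Theorem 3 (Reduction).** *For this channel, with rates in base $p$, the following hold.*

1. *If some monomial matrices over $\mathbb F$ satisfy $f(\Pi)=0$ for all $f\in\mathcal F$, then $(T,\,2d+1)\in\mathcal C$.*
2. *If $0<\varepsilon\le1$ and $(T-\varepsilon/2,\ 2d+1-\varepsilon/2)\in\mathcal C$, then for some $n$ there are $n\times n$ monomial matrices over $\mathbb F$ with*
$$\sum_{f\in\mathcal F}\operatorname{rank}f(\Pi)\le C\varepsilon^{1/6}n.$$
*The constant $C$ is computable from $\mathcal F$ and $p$.*

*Proof.* The two parts are proved in Appendices C and E. We give an outline here.

For achievability, the matrix $\Pi_l$ pairs the channel uses, and the flow $A_l$ at one use repeats the flow $B_l$ at its partner, up to a scalar. A row and a column share one position, so each repetition gives every primary receiver one parity check. The matrix equations ensure that the repetitions place no constraint on the side symbols.

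For the converse, the rates force the three primary observations to be nearly pairwise independent given $W_1$, in both alignments of (2). Since they sum to zero, the information they carry about $W_1$ is essentially a set of linear checks. Comparing the two alignments shows that the same checks hold at every position of the flows. The number of checks visible through random rows and columns then forces them to pair the channel uses, which yields monomial matrices. Finally, any failure of $f(\Pi)=0$ would impose checks on the side symbols and reduce $R_2$. ∎

### D. Proof of Theorem 1

**Lemma 2 (Hard systems).** *Given a Turing machine, one can compute a system $\mathcal F$, an integer $p_0$ and a rational $\eta>0$ such that, for every prime $p\ge p_0$:*

1. *if the machine halts, then $\mathcal F$ has a solution in monomial matrices over $\mathbb F_p$;*
2. *otherwise, $\sum_f\operatorname{rank}f(\Pi)\ge\eta n$ for all $n$ and all $n\times n$ monomial matrices over $\mathbb F_p$.*

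*Proof.* See Appendix F. ∎

Build the channel for this $\mathcal F$ with a prime $p>\max(p_0,2TL)$. Choose a rational $\varepsilon\in(0,1]$ with $C\varepsilon^{1/6}<\eta$. By Theorem 3, the pair $(T,2d+1)$ is achievable if the machine halts. If it does not halt, then $(T-\varepsilon/2,2d+1-\varepsilon/2)$ is not achievable.

The $k$-fold extension of the channel also satisfies Assumption 2, and its capacity region is $k\mathcal C$. In bits, its gap is $k(\varepsilon/2)\log_2p$, whereas $G$ grows like $k^c$. Compute $k$ for which this gap exceeds $G+1$. Then $r_1=\lfloor kT\log_2p\rfloor$ and $r_2=\lfloor k(2d+1)\log_2p\rfloor$ have the required properties. ∎

## V. Comments and Discussion

### A. Why each group needs several receivers

For $M=1$, a converse can build its auxiliary variable from the past outputs of the only secondary receiver. For $N\le2$, it can use the past of one primary receiver and the future of the other. Our channel defeats both choices. Its three primary observations are linearly dependent, and the two secondary receivers see this dependence in different alignments. The converse in Appendix E uses the first fact to obtain linear checks and the second to move them between positions.

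### B. Future line of work

Theorem 1 holds a fortiori under Assumption 1. In that regime, the capacity region is therefore computable when $\min(N,M)=1$, by [3], and uncomputable when $N\ge3$ and $M\ge2$. We have not settled $N=2$, $M\ge2$ under Assumption 1 alone, because Appendix G uses degradedness.

The alphabets in our construction grow with the Turing machine. The result says nothing about a fixed small alphabet, or about Gaussian channels.

## Appendix A. Basic Properties and Results

For random vectors $Q,Q'$ in $\mathbb F^a$, the entropic Ruzsa distance is
$$\mathrm d[Q;Q']=H(\tilde Q-\tilde Q')-\tfrac12H(Q)-\tfrac12H(Q'),$$
where $\tilde Q,\tilde Q'$ are independent copies. Let $\mathsf U_G$ be uniform on a subspace $G$. We use two results of Gowers, Green, Manners and Tao.

**Fact 1 (Entropic Marton conjecture [15, Theorem 1.3]).** There is an absolute constant $C_0$ such that, for all $Q,Q'$, some subspace $G$ satisfies $\mathrm d[Q;\mathsf U_G]\le C_0p^3\,\mathrm d[Q;Q']$.

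**Fact 2 (Entropic Balog–Szemerédi–Gowers lemma [14, Lemma A.2]).** If $Z=Q+Q'$, then
$$\sum_zP_Z(z)\,\mathrm d[(Q|Z=z);(Q'|Z=z)]\le3I(Q;Q')+2H(Z)-H(Q)-H(Q').$$

The next lemma applies Fact 2 in the same way as the "endgame" of [14].

**Lemma 3 (Linear checks).** *Let $Q_1+Q_2+Q_3=0$ in $\mathbb F^a$, and let $\gamma=\sum_{j<j'}I(Q_j;Q_{j'})$. There is a random subspace $K$, jointly distributed with $Q_1$, such that*
$$I(K;Q_1)\le\gamma,\qquad H(K\cdot Q_1|K)\le C_1\gamma,\qquad \mathbb E\dim K\ge a-H(Q_1)-C_1\gamma,$$
*where $C_1=2C_0p^3+1$.*

*Proof.* Apply Fact 2 to $(Q_1,Q_2)$. Its right side equals $\gamma$. By Fact 1, for each value $z$ of $Q_3$ there is a subspace $G_z$ such that the distances $\delta_z=\mathrm d[(Q_1|Q_3=z);\mathsf U_{G_z}]$ have mean at most $C_0p^3\gamma$.

For any $Q$ and $G$ we have
$$\mathrm d[Q;\mathsf U_G]=H(Q\bmod G)+\tfrac12\bigl(\dim G-H(Q)\bigr),\qquad H(Q)\le H(Q\bmod G)+\dim G.$$
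Therefore $H(Q_1\bmod G_z|Q_3=z)\le2\delta_z$ and $\dim G_z\le H(Q_1|Q_3=z)+2\delta_z$.

Take $K=G_{Q_3}^\perp$. The dimension bound follows by averaging. Since $K$ is a function of $Q_3$, we have $I(K;Q_1)\le I(Q_3;Q_1)\le\gamma$, and
$$H(K\cdot Q_1|K)\le H(K\cdot Q_1|Q_3)+I(Q_1;Q_3|K)\le2C_0p^3\gamma+\gamma.\qquad∎$$

## Appendix B. Proof of Lemma 1

Drop the index $l$ and fix a cross $\Gamma$. Since $m\ge5$, any five consecutive elements of $\mathbb Z_L$ include at most two points of $\Gamma$.

A functional on all triples that vanishes on $\mathcal V$ is a linear combination of the relations (2). Let $u_x$ and $v_x$ be the weights of the first and second relation at $x$. The coefficients of $P_1(x),P_2(x),P_3(x)$ in the combination are
$$u_x+v_x,\qquad u_x+v_{x-1},\qquad u_x+\theta_{x-2}v_{x-2}. \tag{4}$$

Suppose first that the combination involves only $P_1(x),P_2(x)$ with $x\in\Gamma$. Then $v_x=v_{x-1}=\theta_{x-2}v_{x-2}$ for $x\notin\Gamma$, and we put $z_x=v_{x-2}$. Suppose instead that it involves only $P'_1(x),P'_2(x)$ with $x\in\Gamma$. Then $u_{x+2}=\theta_xu_{x+1}=\theta_xu_x$ for $x\notin\Gamma$, and we put $z_x=u_x$. Since no $\theta_x$ equals $0$ or $1$, both cases give:

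- (i) if $x\notin\Gamma$, then $z_x,z_{x+1},z_{x+2}$ are all zero or all nonzero;
- (ii) if $x,x+1\notin\Gamma$, then $z_x=z_{x+1}=z_{x+2}=z_{x+3}=0$.

Fix $y$. If two consecutive points among $y-3,\dots,y+1$ lie outside $\Gamma$, then $z_y=0$ by (ii). Otherwise $\Gamma$ meets these five points in exactly $\{y-2,y\}$, so $y-1,y+1,y+2\notin\Gamma$. Then (ii) gives $z_{y+1}=0$, and (i) gives $z_y=0$.

Hence one of the sequences $u,v$ vanishes. The last coefficient in (4) is zero for every $x$, so the other vanishes too. This proves the independence of the $4m$ functionals in both cases.

We thus have at most $2L$ subspaces of dimension $4m$ in $\mathcal V^*$, and $\dim\mathcal V\ge L\ge4m+r$. Choose $r$ functionals one at a time, each outside the span of any one of these subspaces and the earlier choices. This is possible because $2L<p$ proper subspaces cannot cover $\mathcal V^*$. ∎

## Appendix C. Proof of Achievability in Theorem 3

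Let $\Pi$ be an $n\times n$ monomial solution. Write $\Pi_le_i=c_{l,i}e_{\pi_l(i)}$, where the $e_i$ are the standard basis vectors. Let $\mathcal L\subseteq\mathcal X_2^n$ be the subspace defined by
$$A_l^{(i)}=c_{l,i}B_l^{(\pi_l(i))}\qquad\text{for all }l,i,$$
where the superscript is the time index.

On $\mathcal L$, (3) gives $\xi_{wl}^n=\Pi_l^{\mathsf T}\xi_w^n$, and hence $\xi_w^n=\Pi_w^{\mathsf T}\xi_\emptyset^n$. Conversely, for every $\xi_\emptyset^n\in\mathbb F^n$ this formula satisfies the first constraint of (3), because $f(\Pi)=0$. A uniform element of $\mathcal L$ is therefore generated as follows:

1. Choose $\xi_\emptyset^n$ uniformly. This determines all $\xi_w^n$.
2. Choose the flows $B_l^{(i)}$ independently and uniformly, subject to their prescribed values of $\varphi_{l,w}$. These determine the flows $A_l^{(i)}$.

Fix the state sequence $S$. Each flow $B_l^{(i)}$ is observed on one cross: on a column directly, and on a row through its partner. Receiver $Y_j$ sees $2m$ independent functionals of this flow. Receiver $Z_k$ sees $4m$ independent functionals on the cross, together with $\varphi_l^A$ and $\varphi_l^B$. By Lemma 1, the values seen by any one receiver are uniform and independent of $\xi_\emptyset^n$.

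Let $X_2^n$ be uniform on $\mathcal X_2^n$, and let $U$ be its coset modulo $\mathcal L$. The outputs are linear given $S$, so all cosets give the same entropies:
$$H(Y_j^n|S,U)=2mTn=n(d-T),\qquad H(Z_k^n|S,U)=n\bigl(T(4m+2)+1\bigr)=n(2d+1).$$
Without conditioning on $U$, the flows are independent given the symbols $\xi_w$, and Lemma 1 gives $H(Y_j^n|S)=nd$. Thus $I(U;Y_j^n)=nT$ and $I(X_2^n;Z_k^n|U)=n(2d+1)$. Hence $(T,2d+1)\in\mathcal R_n\subseteq\mathcal C$. ∎

## Appendix D. From Visible Checks to a Monomial Matrix

Let $V$ be a subspace of $\mathbb F^n\oplus\mathbb F^n$. Let $J$ contain each of the first $n$ coordinates with probability $\alpha$ and each of the last $n$ with probability $\beta$, independently. Define
$$g_V(\alpha,\beta)=\mathbb E\dim(V\cap\mathbb F^J).$$

**Lemma 4 (Pairing).** *Suppose $V$ meets both summands trivially, and put $\delta=n-L\,g_V\bigl(\tfrac1m,\tfrac1{m+1}\bigr)$. Then $\delta\ge0$. For every $0<\rho\le1$ there is a monomial matrix $\Pi$ such that*
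$$\operatorname{codim}\{c\in\mathbb F^n:(c,-\Pi c)\in V\}\le4\rho n+C_2\,\delta/\rho^2,$$
*where $C_2$ is an absolute constant.*

*Proof.* Write $g=g_V$, and denote partial derivatives by subscripts. Call distinct coordinates $a,b$ *parallel* if $e_a,e_b$ are nonzero and proportional modulo $V+\mathbb F^J$. For $a,b\notin J$, the second difference of $J\mapsto\dim(V\cap\mathbb F^J)$ in $a$ and $b$ equals $1$ if they are parallel, and $0$ otherwise.

Let $n_{12}$ count the parallel pairs with one coordinate in each half. Let $n_{11}$ and $n_{22}$ count the ordered parallel pairs inside the first and the second half. The expectation is multilinear in the inclusion probabilities of the coordinates, so differentiation gives
$$\mathbb En_{12}=(1-\alpha)(1-\beta)g_{\alpha\beta},\qquad\mathbb En_{11}=(1-\alpha)^2g_{\alpha\alpha},\qquad\mathbb En_{22}=(1-\beta)^2g_{\beta\beta}. \tag{5}$$

In particular $g$ is convex in each variable. It vanishes on both axes, and $g(1,1)=\dim V\le n$. Hence $\phi=n\alpha\beta-g$ is nonnegative and concave in each variable.

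A nonnegative concave function on $[0,1]$ is at most $1/s$ times its value at any $s\le1/2$. Applying this in each variable gives
$$0\le\phi(\alpha,\beta)\le L\,\phi\bigl(\tfrac1m,\tfrac1{m+1}\bigr)=\delta\qquad\text{on }[0,1]^2. \tag{6}$$

Let $\nu$ be the number of parallel classes that meet both halves. A class with $a$ and $b$ members in the two halves contributes $ab-a(a-1)-b(b-1)$ to $n_{12}-n_{11}-n_{22}$. This is nonpositive if $ab=0$. Otherwise it equals $1-(a-b)^2-(a-1)(b-1)\le1$. Thus $\nu\ge n_{12}-n_{11}-n_{22}$, and for $\alpha,\beta\le\rho$, (5) yields
$$\mathbb E[\nu-|J|]\ge(1-\rho)^2(n-\phi_{\alpha\beta})+\phi_{\alpha\alpha}+\phi_{\beta\beta}-2\rho n.$$

Average over $[0,\rho]^2$ with density $\omega(\alpha)\omega(\beta)$, where $\omega(s)=30s^2(\rho-s)^2/\rho^5$. Both $\omega$ and $\omega'$ vanish at the endpoints. Integrating by parts twice and using (6), the average of each second derivative of $\phi$ is $O(\delta/\rho^2)$ in absolute value. So some $J$ satisfies
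$$\nu-|J|\ge n-4\rho n-C_2\delta/\rho^2.$$

For this $J$, choose from each of the $\nu$ classes one coordinate in each half. This gives $\nu$ vectors $(e_i,-c_ie_{\pi(i)})\in V+\mathbb F^J$, with $c_i\ne0$ and disjoint supports. Extend $e_i\mapsto c_ie_{\pi(i)}$ to a monomial matrix $\Pi$. The span of these vectors lies in $\{(c,-\Pi c)\}$ and meets $V$ in dimension at least $\nu-|J|$. ∎

## Appendix E. Proof of the Converse in Theorem 3

Take a code of sufficiently large length $n$. Let $X=X_2^n$, and let $S$ be the state sequence, which is independent of $(W_1,X)$. Fano's inequality gives $I(W_1;Y_j^n)\ge n(T-\varepsilon)$ and $I(W_2;Z_k^n|W_1)\ge n(2d+1-\varepsilon)$.

From now on, **all entropies and mutual informations are conditioned on $W_1$**, which we omit from the notation. "Determined by" also allows the use of $W_1$, and expectations average over it. Constants in $O(\cdot)$ are computable from $\mathcal F$ and $p$, given the single absolute constant $C_0$. They do not depend on $n$ or $\varepsilon$.

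Since $Y_j^n$ consists of $S$ and $nd$ field symbols,
$$H(Y_j^n|S)\le n(d-T+\varepsilon),\qquad H(Z_k^n|S)\ge n(2d+1-\varepsilon). \tag{7}$$

### Step 1: Nearly independent triples

Let $P_j[l,x]\in\mathbb F^n\oplus\mathbb F^n$ list the values of $A_{l,j}(x)$ at the $n$ channel uses, followed by those of $B_{l,j}(x)$. Let $P_j$ be the concatenation of these blocks over all $(l,x)$. On such vectors define
$$(\tau Q)[l,x]=Q[l,x+1],\qquad(\Theta Q)[l,x]=\theta_{l,x}Q[l,x].$$
Then $(P_1',P_2',P_3')=(P_1,\tau P_2,\Theta\tau^2P_3)$.

Let $\mathcal I$ be the set of $nd$ coordinates selected by $S$, so that $Y_j^n=(S,(P_j)_{\mathcal I})$. Its part $\mathcal I_{l,x}$ in block $(l,x)$ has the law of the set $J$ of Appendix D, with $(\alpha,\beta)=(\frac1m,\frac1{m+1})$. The law of $\mathcal I$ is invariant under shifts of $x$.

For $j\ne j'$, the output $Z_1^n$ is a function of $S$, $(P_j)_{\mathcal I}$, $(P_{j'})_{\mathcal I}$ and $E^n$. Therefore (7) gives
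$$I\bigl((P_j)_{\mathcal I};(P_{j'})_{\mathcal I}\,\big|\,S\bigr)+\bigl[(2T+1)n-H(E^n)\bigr]\le3\varepsilon n. \tag{8}$$
Both terms on the left are nonnegative. Using $Z_2$ and shift invariance, the same inequality holds with primes.

Call $(Q_1,Q_2,Q_3)$ a *tight triple* if it is a reordering of $(\psi P_1,\psi P_2,\psi P_3)$ or of $(\psi P'_1,\psi P'_2,\psi P'_3)$, for some $\psi$ in the group generated by $\tau$ and $\Theta$. Every such $\psi$ is a shift followed by an invertible diagonal map. By (2), (8) and shift invariance, every tight triple satisfies
$$Q_1+Q_2+Q_3=0,\qquad I\bigl((Q_2)_{\mathcal I};(Q_3)_{\mathcal I}\,\big|\,S\bigr)\le3\varepsilon n. \tag{9}$$

For each value of $(W_1,S)$, apply Lemma 3 to the restrictions of $(P_1,P_2,P_3)$ to $\mathcal I$. Generate the resulting subspace $K\subseteq\mathbb F^{\mathcal I}$ from $(W_1,S,(P_1)_{\mathcal I})$ with fresh randomness, and put $\Omega=(S,K)$. By (7) and (8),
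$$I(\Omega;X)\le9\varepsilon n,\qquad H(K\cdot P_1|\Omega)=O(\varepsilon n),\qquad\mathbb E\dim K\ge Tn-O(\varepsilon n). \tag{10}$$

### Step 2: Moving the checks to every position

Put $h(Q)=H(K\cdot Q|\Omega)$. In a tight triple, $K\cdot Q_2$ is determined by $\Omega$ and $(Q_2)_{\mathcal I}$. It is also determined by $\Omega$, $K\cdot Q_1$ and $(Q_3)_{\mathcal I}$. Hence
$$h(Q_2)\le h(Q_1)+I\bigl((Q_2)_{\mathcal I};(Q_3)_{\mathcal I}\,\big|\,\Omega\bigr)\le h(Q_1)+12\varepsilon n. \tag{11}$$
The last step uses (9) and the fact that conditioning on $K$ raises this mutual information by at most $I(K;X|S)\le9\varepsilon n$.

Write $Q\sim Q'$ when $Q$ and $Q'$ belong to a common tight triple. For every $\psi$,
$$\psi P_1\sim\psi\tau P_2\sim\psi\tau P_1,\qquad\psi P_1\sim\psi\Theta\tau^2P_3\sim\psi\Theta\tau^2P_1.$$
So $\psi P_1$ is joined to $\psi\tau P_1$ in two steps, and to $\psi\Theta P_1$ in at most six. By (10) and (11),
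$$h(\Theta^a\tau^bP_j)=O(\varepsilon n)\qquad(0\le a<TL,\ \ 0\le b<L,\ \ j=1,2,3).$$

The numbers $\theta_{l,x}$ are distinct, so the projection onto block $(l,x)$ is a polynomial in $\Theta$ of degree less than $TL$. Also, $h$ of a linear combination is at most the sum of the values of $h$ on its terms. Let $K_{l,x}\subseteq\mathbb F^{\mathcal I_{l,x}}$ be the projection of $K$ onto block $(l,x)$, regarded as a subspace of $\mathbb F^n\oplus\mathbb F^n$. We conclude that
$$H\bigl(K_{l,x}\cdot P_j[l,x']\,\big|\,\Omega\bigr)=O(\varepsilon n)\qquad\text{for all }l,j,x,x'.$$

Put $K_l=\sum_xK_{l,x}$. Let $\Omega^+$ consist of $\Omega$ and all the values $K_l\cdot P_j[l,x']$. Then $I(\Omega^+;X)=O(\varepsilon n)$.

### Step 3: Checks that do not depend on the state

Let $\Lambda=\lceil\varepsilon^{-1/2}\rceil$. Draw copies $\Omega^+_0,\dots,\Omega^+_\Lambda$ of $\Omega^+$, conditionally independent given $(W_1,X)$. A superscript $(q)$ refers to the $q$th copy. Put
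$$\Psi=(\Omega_1^+,\dots,\Omega_\Lambda^+),\qquad V_l=\sum_{q=1}^\Lambda K_l^{(q)}.$$
Conditional independence gives
$$I(\Psi;X)\le\Lambda I(\Omega^+;X)=O(\sqrt\varepsilon\,n). \tag{12}$$

For a linear functional $\varphi$ on $\mathcal V_l$, let $\varphi(A_l^n),\varphi(B_l^n)\in\mathbb F^n$ be its sequences of values. Every such $\varphi$ is a combination of the coordinate functionals $P_j(x)$. Therefore
$$c\cdot\varphi(A_l^n)+c'\cdot\varphi(B_l^n)\ \text{ is determined by }\Psi,\ \text{ for all }(c,c')\in V_l. \tag{13}$$

The copies are exchangeable, so the expected increase in dimension from each additional $K_l^{(q)}$ is nonincreasing in $q$. The total dimension is at most $2n$. Hence $\mathbb E\dim\bigl((V_l+K_l^{(0)})/V_l\bigr)\le2n/\Lambda$.

The state $S^{(0)}$ is independent of $(W_1,X,\Psi)$, and $K^{(0)}_{l,x}$ is supported on $\mathcal I^{(0)}_{l,x}$. It follows that
$$\mathbb E\dim K_{l,x}^{(0)}\le\mathbb E\,g_{V_l}\bigl(\tfrac1m,\tfrac1{m+1}\bigr)+2n/\Lambda.$$
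Since $\dim K\le\sum_{l,x}\dim K_{l,x}$, (10) yields
$$\sum_lL\,\mathbb E\,g_{V_l}\bigl(\tfrac1m,\tfrac1{m+1}\bigr)\ge Tn-O(\sqrt\varepsilon\,n). \tag{14}$$

### Step 4: Monomial matrices

Let $\zeta\in\mathbb F^n$ be any one of the $2T+1$ sequences of side symbols. By (8) and (12), $H(\zeta|\Psi)\ge n-O(\sqrt\varepsilon\,n)$. Suppose a subspace $V\subseteq\mathbb F^n$ and the values $V\cdot\zeta$ are both determined by $\Psi$. Then $H(\zeta|\Psi)\le n-\mathbb E\dim V$, and so
$$\mathbb E\dim V=O(\sqrt\varepsilon\,n). \tag{15}$$

Apply (13) and (15) with $\varphi_l^A$, and then with $\varphi_l^B$. The intersections of $V_l$ with $\mathbb F^n\oplus0$ and with $0\oplus\mathbb F^n$ both have expected dimension $O(\sqrt\varepsilon\,n)$. Let $V_l^\circ$ be a complement in $V_l$ of the sum of these intersections. It meets both summands trivially, and (14) remains true with $V_l^\circ$ in place of $V_l$.

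The nonnegative quantities $\delta$ of Lemma 4 for the spaces $V_l^\circ$ therefore have expected sum $O(\sqrt\varepsilon\,n)$. Apply that lemma with $\rho=\varepsilon^{1/6}$. We obtain monomial matrices $\Pi_l$, chosen as functions of $\Psi$, for which
$$\mathcal D_l=\{c:(c,-\Pi_lc)\in V_l\}$$
has expected codimension $O(\varepsilon^{1/6}n)$.

### Step 5: The equations

Let $\mathcal D=\bigcap_l\bigcap_{|w|<D}\Pi_w^{-1}\mathcal D_l$. Its expected codimension is $O(\varepsilon^{1/6}n)$.

By (3) and (13), the value $c\cdot\xi^n_{wl}-(\Pi_lc)\cdot\xi_w^n$ is determined by $\Psi$ whenever $c\in\mathcal D_l$ and $|w|<D$. Removing the letters of a word one at a time from the right, we find that
$$c\cdot\xi_w^n-(\Pi_wc)\cdot\xi_\emptyset^n$$
is determined by $\Psi$ for all $c\in\mathcal D$ and $|w|\le D$.

Multiply by $f_w$ and sum over $w$. Since $\sum_wf_w\xi_w^n=0$, the value $(f(\Pi)c)\cdot\xi_\emptyset^n$ is determined by $\Psi$ for all $c\in\mathcal D$. By (15), $\mathbb E\dim f(\Pi)\mathcal D=O(\sqrt\varepsilon\,n)$. Consequently
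$$\mathbb E\sum_f\operatorname{rank}f(\Pi)\le\sum_f\mathbb E\bigl[\dim f(\Pi)\mathcal D+\operatorname{codim}\mathcal D\bigr]=O(\varepsilon^{1/6}n).$$
Some realization of $\Pi$ attains this bound. ∎

## Appendix F. Proof of Lemma 2

Let $\mathcal G$ be a finite set of generators, $\mathcal W$ a finite set of words in $\mathcal G\cup\mathcal G^{-1}$, and $\mathcal A$ a family of subsets of $\mathcal W$. An *action* $\sigma$ assigns a permutation of $[1:n]$ to each generator. A point $i$ is *accepted* if $\{w\in\mathcal W:\sigma(w)i=i\}\in\mathcal A$.

**Fact 3 (Subgroup tests [12, Theorems 7.3 and 7.4], [13, Theorem 2.31]).** Given a Turing machine, one can compute $(\mathcal G,\mathcal W,\mathcal A)$ and a rational $\delta_0>0$ with the following property. If the machine halts, some finite action has all its points accepted. Otherwise, every finite action has at least a fraction $\delta_0$ of its points rejected.

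The cited tests draw one of finitely many conditions at random. We have replaced them by the conjunction of the conditions that have positive probability. This preserves perfect actions and cannot reduce rejection. The same consequence of [12], [13] is recorded in [10, Proposition 2].

**The system.** Number the elements of $\mathcal A\times[0:2|\mathcal W|]$ by *labels* $\lambda\in[1:\ell]$. The first component of $\lambda$ is denoted $F_\lambda$, and the second is its *color*. Take variables $t_s$, for $s\in\mathcal G\cup\mathcal G^{-1}$, and two further variables $u,v$. Put $q_\lambda(u)=\prod_{\mu\in[1:\ell]\setminus\{\lambda\}}(u-\mu)$ and $p_0=\ell+2$. Let $\mathcal F$ consist of:

- (a) $t_st_{s^{-1}}-1$, for $s\in\mathcal G$;
- (b) $v-u-1$;
- (c) $\prod_{\lambda=1}^{\ell}(u-\lambda)$;
- (d) $(t_w-1)q_\lambda(u)$, for every $\lambda$ and $w\in F_\lambda$;
- (e) $q_\lambda(u)\,t_w\,q_\lambda(u)$, for every $\lambda$ and $w\in\mathcal W\setminus F_\lambda$.

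**Halting case.** Take an action with all points accepted. Join $i$ to $\sigma(w)i$ whenever these points differ and $w\in\mathcal W$. This graph has degree at most $2|\mathcal W|$, so it has a proper coloring with $2|\mathcal W|+1$ colors. Label each point by its color and the set of words in $\mathcal W$ that fix it.

Substitute the permutation matrices for the $t_s$, the diagonal matrix of labels for $u$, and that matrix plus the identity for $v$. All of these are monomial because $p>\ell+1$. Equations (a)–(d) hold by construction. Equation (e) holds because a word outside $F_\lambda$ sends a point labelled $\lambda$ to a point of another color.

**Non-halting case.** Take any monomial matrices $\Pi$. Let $\iota$ bound the number of terms in each $f\in\mathcal F$. Then $f(\Pi)$ has at most $\iota$ nonzero entries in each row and column. A basis chosen among its columns is supported on at most $\iota\operatorname{rank}f(\Pi)$ rows, and these rows contain every nonzero entry. Hence $f(\Pi)$ has at most $\iota^2\operatorname{rank}f(\Pi)$ nonzero columns.

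Let $\mathcal B$ be the set of indices $i$ with $f(\Pi)e_i\ne0$ for some $f$. Then
$$|\mathcal B|\le\iota^2\sum_f\operatorname{rank}f(\Pi).$$

Let $\pi_w$ be the permutation underlying $\Pi_w$, and define an action by $\sigma(s)=\pi_s$ for $s\in\mathcal G$. By (a), $\pi_{s^{-1}}$ and $\sigma(s)^{-1}$ agree outside $\mathcal B$. So $\pi_w$ and $\sigma(w)$ differ on at most $|w||\mathcal B|$ points.

Let $i\notin\mathcal B$. By (b), the vector $\Pi_ue_i+e_i$ has exactly one nonzero entry, so $\Pi_ue_i=\lambda e_i$ for some scalar $\lambda$. By (c), $\lambda$ is a label, and $q_\lambda(\Pi_u)e_i$ is a nonzero multiple of $e_i$. Now (d) gives $\pi_w(i)=i$ for $w\in F_\lambda$, and (e) gives $\pi_w(i)\ne i$ for $w\in\mathcal W\setminus F_\lambda$.

Therefore at most $(1+\sum_{w\in\mathcal W}|w|)\,|\mathcal B|$ points are rejected under $\sigma$. By Fact 3, the lemma holds with
$$\eta=\frac{\delta_0}{\iota^2\bigl(1+\sum_{w\in\mathcal W}|w|\bigr)}.\qquad∎$$

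## Appendix G. Proof of Theorem 2 for Two Primary Receivers

If $N=1$, duplicate the primary receiver. Put $U_i=(W_1,Y_1^{i-1},Y_{2,i+1}^n)$, which determines $X_{1,i}$. The Csiszár–Körner sum identity gives
$$n\Delta:=\sum_iI(Y_{2,i+1}^n;Y_{1,i}|W_1Y_1^{i-1})=\sum_iI(Y_1^{i-1};Y_{2,i}|W_1Y_{2,i+1}^n).$$
Expand $I(W_1;Y_1^n)$ forwards and $I(W_1;Y_2^n)$ backwards to obtain
$$I(W_1;Y_j^n)\le\sum_iI(U_i;Y_{j,i})-n\Delta,\qquad j=1,2.$$

Fix $k$, and generate $Y_1$ and $Y_2$ independently from $Z_k$. This changes neither $\Delta$ nor the law of $(U_i,X_{1,i},X_{2,i})$. Then
$$\begin{aligned}
I(X_2^n;Z_k^n|W_1)&=I(X_2^n;Y_2^n|W_1)+I(X_2^n;Z_k^n|W_1Y_2^n)\\
&\le n\Delta+\sum_iI(X_{2,i};Y_{2,i}|U_i)+\sum_iI(X_{2,i};Z_{k,i}|U_iY_{2,i})\\
&=n\Delta+\sum_iI(X_{2,i};Z_{k,i}|U_i).
\end{aligned}$$
The inequality uses the chain rule, memorylessness, and the fact that $Y_1^{i-1}$ is generated from $Z_k^{i-1}$.

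Let $U$ consist of a uniform time index and the corresponding $U_i$. By Fano's inequality, up to terms that vanish as $n\to\infty$,
$$R_1\le I(UX_1;Y_j)-\Delta,\qquad R_2\le I(X_2;Z_k|UX_1)+\Delta.$$
Put $\mu=\max_jI(U;Y_j|X_1)$. The definition of $\Delta$ and degradedness give
$$0\le\Delta\le I(U;Y_1|X_1)\le\mu\le\min_kI(U;Z_k|X_1).$$

If $\mu=0$, then $\Delta=0$ and (1) holds. Otherwise, erase $U$ independently with probability $\Delta/\mu$. This lowers each $I(UX_1;Y_j)$ by at most $\Delta$ and raises each $I(X_2;Z_k|UX_1)$ by at least $\Delta$. The erased variable therefore satisfies (1), up to the same vanishing terms. Since $\mathcal R$ is closed, $\mathcal C\subseteq\mathcal R$. ∎
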